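# Exact Cumulant Order and Doubly Exponential Sample Cost of Orienting a Causal Pair in Poisson Branching Structural Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts generated by events that trigger one another can be described by the Poisson Branching Structural Causal Model (PB-SCM). Qiao et al. (2024) showed that, under a path condition, high-order cumulants of two adjacent variables reveal their causal direction without any knowledge of the remaining graph. In this work, we determine how far such pairwise orientation can be improved. Let $X\to Y$ be an edge in a model with coefficients in $(0,1)$, and let $d$ be the largest number of directed paths from one vertex to $X$. For every choice of parameters, some model with $Y\to X$ reproduces all joint cumulants of the pair up to order $d$. Order $d+1$ generically suffices unless $Y$ is Poisson, in which case no order does. Hence the known rule can be improved by exactly one order, and the complete graph on $n$ vertices needs order $2^{n-3}+1$. We further show that pairwise orientation has sample complexity $\exp(\Theta(2^n))$, even when the reversed edge must have a fixed positive strength. Finally, with a third observed variable, exponential order and doubly exponential sample size remain necessary for two models of equal size with all coefficients $1/2$.

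## Introduction

Causal discovery from count data is needed wherever one kind of event triggers another, as with infections, network alarms and purchases. Such mechanisms are usually modeled by binomial thinning (Steutel and van Harn 1979). Qiao et al. (2024) combined thinning with Poisson noise to define PB-SCM, and oriented edges by reading path counts from cumulants. Their rule uses only the two endpoints of an edge, so it remains valid when the other variables are hidden and their number is unknown.

Several works have since extended this theory. Xiang et al. (2024) orient more edges of a fully observed PB-SCM using its probability generating function (PGF). Qiao et al. (2026) add latent confounders and characterize identifiable three-variable structures. Gao, Cai, and Hara (2026) obtain full identifiability by changing the noise or the thinning. In linear non-Gaussian models, a generic pair with $\ell$ latent confounders can be oriented with cumulants of order $O(\ell)$ (Schkoda, Robeva, and Drton 2024; Chen et al. 2025). However, to our knowledge, the order and the sample size that a pair in PB-SCM requires have not been determined.

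Take the last edge of the complete directed acyclic graph (DAG) on ten vertices as an example. It satisfies the path condition of Qiao et al. (2024), but their rule first applies at order 130. Since the rule looks only for zeros in one slice of the cumulant tensor, one might expect a better rule to need far less. In fact, the best possible order is 129.

We prove that this behavior is general. We find the exact order needed to orient a pair, outside an exceptional parameter set, and we describe all pairs that cannot be oriented (Theorems 1–3). We then show that abandoning cumulants still leaves a doubly exponential sample cost (Theorems 4–6). The lower bounds concern rules that see only the stated variables. They do not apply to methods that use all variables of a graph known to be fully observed. All proofs are in the supplementary material.

## Poisson Branching Structural Causal Model

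In this section, we state the orientation problem and recall the generating function of the model.

### Problem Formulation

**Definition 1** (PB-SCM; Qiao et al. 2024). Given a finite DAG, let
$$X_i=\sum_{j\to i}\alpha_{j,i}\circ X_j+\epsilon_i,\qquad \epsilon_i\sim\mathrm{Pois}(\mu_i),$$
where $\mu_i>0$, $\alpha_{j,i}\in(0,1]$, and $\alpha\circ N$ counts the successes in $N$ coin tosses with success probability $\alpha$. All tosses and noises are independent.

We call a model *regular* if all its coefficients are below 1. A set $O$ of vertices is observed and the others are hidden. Unless stated otherwise, $O=\{X,Y\}$. The *path number* $d_i$ is the largest number of directed paths from a single vertex to $i$. The trivial path is counted, so $d_i\ge1$.

**Definition 2** (Orientation order). For a model with an edge $X\to Y$, let $K^*$ be the least $K$ such that no PB-SCM with an edge $Y\to X$ has the same joint cumulants of $(X,Y)$ up to order $K$. Set $K^*=\infty$ if there is no such $K$.

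The reversed model may have any hidden part. The rule of Qiao et al. (2024) is valid against this whole class.

**Goal:** Determine $K^*$, and the number of samples of $(X,Y)$ needed to exclude $Y\to X$.

### Preliminary

Each noise event at a vertex $u$ starts a *cluster*. It tosses a coin for every outgoing edge, and each success creates an event that does the same. The PGF of the observed counts in this cluster satisfies
$$F_u(\mathbf x)=x_u\prod_{u\to j}\bigl(1-\alpha_{u,j}+\alpha_{u,j}F_j(\mathbf x)\bigr),\tag{1}$$
where $x_u=1$ for hidden $u$. The clusters are independent and their numbers are Poisson, so the log-PGF of $X_O$ is the polynomial
$$L(\mathbf x)=\sum_u\mu_u(F_u(\mathbf x)-1)=\sum_{\mathbf k\ne\mathbf 0}\lambda_{\mathbf k}(\mathbf x^{\mathbf k}-1),\qquad\lambda_{\mathbf k}\ge0.\tag{2}$$
This use of the PGF follows Xiang et al. (2024). Equivalently, $X_O=\sum_{\mathbf k}\mathbf kN_{\mathbf k}$ with independent $N_{\mathbf k}\sim\mathrm{Pois}(\lambda_{\mathbf k})$.

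Write $f\equiv_K f'$ if all partial derivatives of orders $1,\dots,K$ agree at $\mathbf 1$. We use three properties.

- **(P1)** Two models share all observed cumulants up to order $K$ if and only if $L\equiv_KL'$. Indeed, the cumulant generating function is $L(e^{\mathbf t})$.
- **(P2)** The degree of $L$ in $x_i$ is $d_i$, attained when all tosses succeed. Thus, for $k\ge1$, we have $\partial_i^kL(\mathbf 1)\ne0$ if and only if $k\le d_i$. In particular, $X_i$ is Poisson if and only if $d_i=1$.
- **(P3)** The total variation distance between two observed laws is at most $\sum_{\mathbf k}|\lambda_{\mathbf k}-\lambda'_{\mathbf k}|$. This follows by coupling the variables $N_{\mathbf k}$.

The direction of an edge constrains $L$ as follows.

**Lemma 1.** *Suppose $Y\to X$ has coefficient $b$. Then $L(x,y)=R(x,yh(x))$, where the polynomial $R$ has nonnegative nonconstant coefficients and $h$ is $1-b+bx$ times a polynomial PGF. Moreover $d_X\ge d_Y$. If $d_X=d_Y$, then $h=1-b+bx$ and $R$ has total degree $d_X$. The symmetric statement holds for $X\to Y$.*

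## Identifiability

In this section, we give a lower bound for every regular model (Theorem 1). We then match it, first when the effect has more paths than the cause (Theorem 2) and then when the path numbers are equal (Theorem 3).

### Motivating Example

Consider a regular model with edges $Z\to X$, $Z\to C\to X$ and $X\to Y$, so that $d_X=d_Y=2$. Its nonzero clusters have six types:
$$(1,0),\ (0,1),\ (1,1),\ (2,0),\ (2,1),\ (2,2).$$
By varying their rates, we can move the five cumulants of order at most 2 in any direction. Now generate these clusters from hidden sources and insert a weak edge $Y\to X$. A small change of the rates cancels the effect of this edge on all five cumulants, so order 2 cannot reveal the direction.

The clusters of a general graph have the same freedom.

**Theorem 1** (Low orders fit every graph). *Consider a regular PB-SCM in which some vertex has at least $d\ge1$ directed paths to each vertex of $O$. For every DAG $\Gamma$ on $O$, there is a regular PB-SCM whose induced graph on $O$ is $\Gamma$ and whose observed cumulants up to order $d$ are the same.*

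For an edge $X\to Y$, every path to $X$ extends to $Y$. Therefore
$$K^*\ge d_X+1\quad\text{for every regular model.}\tag{3}$$

### Identification When Effect Has More Paths

**Theorem 2** (Exact order for unequal path numbers). *In a regular PB-SCM with $X\to Y$ and $d_Y>d_X$, we have $K^*=d_X+1$.*

To compare with Qiao et al. (2024), recall that their $k$-path summations $\tilde\Lambda_k$ solve the triangular system
$$\kappa(X,\underbrace{Y,\dots,Y}_{r})=\sum_{k=1}^r s(r,k)\,\tilde\Lambda_k(X\leadsto Y),$$
where $s(r,k)$ counts surjections from an $r$-set onto a $k$-set. The left side equals $\sum_{i,j}\lambda_{i,j}\,i\,j^r$, and $j^r=\sum_ks(r,k)\binom jk$. Hence
$$\tilde\Lambda_k(X\leadsto Y)=\sum_{i,j}\lambda_{i,j}\,i\binom jk .$$
Their rule requires $\tilde\Lambda_k(Y\leadsto X)=0\ne\tilde\Lambda_k(X\leadsto Y)$. Some cluster contains $d_X$ events of $X$ and at least one of $Y$, so this forces $d_X<k\le d_Y$. When the rule applies, it first does so at $k=d_X+1$, which uses order $d_X+2$. Thus, on every regular model that it handles, exactly one order can be saved.

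### Identification When Path Numbers Are Equal

When $d_X=d_Y$, that rule gives no answer. The pair can nevertheless be oriented in most cases.

**Theorem 3** (Exact order for equal path numbers). *Consider a regular PB-SCM in which $X\to Y$ has coefficient $a$ and $d_X=d_Y=d$.*

1. *If $d\ge2$, then for each choice of the other parameters, $K^*=d+1$ for all but at most one value of $\mu_Y$.*
2. *A model with $Y\to X$ and the same law of $(X,Y)$ exists if and only if $L$ is a polynomial in $x(1-a+ay)+\theta y$ for some $\theta>0$. This always holds when $d=1$.*
3. *If no such model exists, then $K^*\le2d$.*

Intuitively, a reversible pair arises from a single count by labeling each unit independently as "$X$ only", "$Y$ only" or "both". The two theorems give a complete graphical criterion.

**Corollary 1** (Graphical criterion). *An edge $X\to Y$ is generically orientable from the law of $(X,Y)$ if and only if some vertex has two directed paths to $Y$. The generic orientation order is then $d_X+1$. Its maximum over graphs with $n\ge3$ vertices is $2^{n-3}+1$.*

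For the last statement, a path from a given vertex to $X$ is determined by its interior vertices, which cannot include $Y$. So $d_X\le2^{n-3}$, with equality at the last edge of the complete DAG.

## Learning Causal Direction For PB-SCM

The reversed edge in Theorem 1 may be very weak, and a test need not use cumulants. In this section, we address both points and then restrict the size of the reversed model.

### Reversed Edge of Fixed Strength

Let $\mathcal M_n(\alpha,\beta)$ be the complete DAG with causal order $H_{n-2},\dots,H_1,X,Y$ and all noise means 1. Edges into $X$ or $Y$ have coefficient $\alpha$, and the other edges have coefficient $\beta$. The edge $X\to Y$ satisfies the condition in Theorem 7(ii) of Qiao et al. (2024).

**Theorem 4** (Reversal of the complete DAG). *Let $0<\alpha\le10^{-4}$ and $\alpha\le\beta\le1$, and suppose $M=\lfloor\alpha(1+\beta)^{n-3}\rfloor\ge1$. There is a regular PB-SCM in which $Y\to X$ has coefficient $\alpha/(1+\alpha)$ and whose law of $(X,Y)$*

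- *has the same cumulants as under $\mathcal M_n(\alpha,\beta)$ up to order $M$, and*
- *is within total variation distance $4^{-M}$ of the law under $\mathcal M_n(\alpha,\beta)$.*

The reversed edge is almost as strong as the true one. Any test between the two models with both error probabilities at most $1/3$ needs at least $4^M/3$ samples. For fixed $\alpha$, this is doubly exponential in $n$ even when all coefficients are equal. We have not optimized the constant $10^{-4}$.

### Complexity Analysis

Let $\mathcal A_n(a)$ be the laws of $(X,Y)$ in models with at most $n$ vertices, an edge $X\to Y$ with $d_Y>d_X$, all coefficients at least $a$, and all noise means in $[1,3]$. Let $\mathcal B(a)$ be the laws in models of any size in which $Y\to X$ has coefficient at least $a$. Let $m_n(a)$ be the least sample size at which some test separates these classes with both error probabilities at most $1/3$.

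**Theorem 5** (Sample complexity). *For fixed $0<a\le5\cdot10^{-5}$, we have $\log m_n(a)=\Theta(2^n)$. The upper bound holds for every fixed $a\in(0,1)$.*

### Reversed Model of Equal Size

The reversed model in Theorem 4 has many hidden vertices, some with very small noise means. With one more observed variable, neither feature is needed.

**Theorem 6** (Two sparse models). *For every $r\ge1$, there are two PB-SCMs on $8r+9$ vertices with $O=\{X,Y,T\}$, one containing $X\to Y$ and the other $Y\to X$, such that:*

1. *All coefficients are $1/2$, all noise means are 1 or 2, and all indegrees and outdegrees are at most 2.*
2. *Each observed law identifies its direction: no PB-SCM with the opposite edge has that law.*
3. *The observed cumulants agree up to order $2^r$, and the total variation distance is at most $8\cdot16^{-2^r}$.*

## Conclusion

We have determined the limits of pairwise orientation in PB-SCM. The path condition can be weakened to the requirement that the effect is not Poisson, but the cumulant order can be lowered by only one. Dense graphs therefore make more edges identifiable while making some of them extremely costly to orient. It remains open whether the equal-size example of Theorem 6 can be realized with only two observed variables.

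---

# Supplementary Material

Throughout, $|f|_1$ is the sum of the absolute values of the monomial coefficients of $f$. This norm is submultiplicative.

## A. Proof of Lemma 1

Since $X$ is not an ancestor of $Y$, Eq. (1) gives $F_X=x$ and $F_Y=yh(x)$, with $h$ as stated. By induction in reverse causal order, every $F_u$ is a polynomial in $F_X,F_Y$ with nonnegative coefficients. Eq. (2) then gives $R$.

No nonconstant terms cancel. Taking maxima over the monomials $x^kw^l$ of $R(x,w)$, (P2) gives
$$d_Y=\max l\ge1,\qquad d_X=\max(k+l\deg h).$$
Thus $d_X\ge d_Y\deg h\ge d_Y$. Equality forces $\deg h=1$, and then $d_X=\deg R$. ∎

## B. Proof of Theorem 1

### Outline of Proof

Write $O=\{1,\dots,p\}$. Call a finite set $S\subset\mathbb N^p\setminus\{\mathbf 0\}$ *$K$-rich* if no nonzero polynomial of degree at most $K$ vanishes on $S\cup\{\mathbf 0\}$.

The derivatives of $\mathbf x^{\mathbf k}$ at $\mathbf 1$ of orders $1,\dots,K$ are products of falling factorials in $\mathbf k$. They form a basis of the polynomials in $\mathbf k$ of degree at most $K$ that vanish at $\mathbf 0$. By linear duality, $S$ is $K$-rich if and only if linear combinations of $\{\mathbf x^{\mathbf k}:\mathbf k\in S\}$ attain every list of such derivatives.

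We show that polynomials with rich support can be realized, and that the true cluster types are rich. We then perturb their rates. The last step is the standard argument for interior points of a moment cone (Karlin and Studden 1966).

### Realizing a Polynomial

**Lemma 2.** *Let $\Gamma$ be a DAG on $O$ with coefficients in $(0,1)$ and cluster PGFs $\mathbf F=(F_1,\dots,F_p)$. Let $R(\mathbf w)$ be a polynomial with nonnegative coefficients, no constant term, and support $S$.*

*(a) Suppose $S\cup\{\mathbf 0\}$ is downward closed and contains the unit vectors. Then $R(\mathbf F)-R(\mathbf 1)$ is the log-PGF of a regular model that induces $\Gamma$, with its coefficients, on $O$.*

*(b) Suppose $S$ is $K$-rich, and let $\varepsilon>0$. Then some $R'$ satisfying the hypotheses of (a) has $R'\equiv_KR$ and $|R'-R|_1<\varepsilon$.*

*Proof.* Choose $D\ge1$ with $S\subset\{0,\dots,D\}^p$.

(a) For each $i\in O$, add $D$ hidden relays pointing to $i$. For each $\mathbf k\in S$, add a hidden source pointing to $k_i$ relays of $i$, for every $i$. Give all new edges coefficient $c$, and give the relays and observed vertices noise mean $\eta$. With $\mathbf w=\mathbf F$, source $\mathbf k$ has cluster PGF
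$$Q_{\mathbf k}(\mathbf w)=\prod_i(1-c^2+c^2w_i)^{k_i}.$$
By downward closure and triangularity, the $Q_{\mathbf k}$ with $\mathbf k\in S\cup\{\mathbf 0\}$ form a basis of the span of the corresponding monomials. Expand
$$R-\eta\sum_i\bigl[w_i+D(1-c+cw_i)\bigr]=\sum_{\mathbf k}\nu_{\mathbf k}Q_{\mathbf k}.$$
At $(c,\eta)=(1,0)$, the $\nu_{\mathbf k}$ with $\mathbf k\in S$ are the positive coefficients of $R$. By continuity, they remain positive for some $c<1$ and $\eta>0$. Use them as the noise means of the sources. Eq. (2) gives the claim.

(b) Let $T$ be the sum of all nonconstant monomials with exponents in $\{0,\dots,D\}^p$. By richness, some $T_0$ supported on $S$ satisfies $T_0\equiv_KT$. Take $R'=R+\delta(T-T_0)$ with $\delta>0$ small. Its coefficients are positive at every nonzero point of the box. ∎

### The Cluster Types Are Rich

**Lemma 3.** *Under the assumptions of Theorem 1, the set $S=\{\mathbf k:\lambda_{\mathbf k}>0\}$ is $d$-rich.*

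*Proof.* By regularity, $S$ contains the unit vectors, which settles $d=1$. Let $d\ge2$, and let $z$ be the vertex in the hypothesis. It is hidden, since it has only one path to itself.

Number $O$ in causal order. Let $e_j$ and $e_{ij}$ count the paths from $z$ to $j$ and from $i$ to $j$, respectively, with no observed interior vertex. Consider a cluster of $z$ in which every toss into a hidden vertex succeeds. If it has $k_i$ events at each $i<j$, then it makes $e_j+\sum_{i<j}e_{ij}k_i$ tosses into $j$. Any number of these can succeed. Hence $S\cup\{\mathbf 0\}$ contains
$$\Pi=\Bigl\{\mathbf k\in\mathbb N^p:\ k_j\le e_j+\sum_{i<j}e_{ij}k_i\ \text{ for all }j\Bigr\}.$$
The numbers $D_j$ defined by $D_j=e_j+\sum_{i<j}e_{ij}D_i$ count all paths from $z$ to $j$, so $D_j\ge d$.

It suffices to prove the following for arbitrary nonnegative integers $e_j,e_{ij},d$: if all $D_j\ge d$, then any polynomial $q$ of degree at most $d$ vanishing on $\Pi$ is zero. We use induction on $p$ and the classical slicing argument of interpolation theory (Radon 1948). The cases $p=1$ and $d=0$ are clear.

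For $t=0,\dots,d$, the slice $k_1=e_1-t$ is a set of the same form in $p-1$ variables. Its numbers $D_j(t)$ are affine in $t$, with $D_j(0)\ge d$ and $D_j(d)\ge0$. Therefore $D_j(t)\ge d-t$.

By induction, $q$ vanishes on the whole hyperplane $k_1=e_1$, so $k_1-e_1$ divides $q$. The quotient has degree at most $d-1$ and vanishes on the remaining slices. Repeating for $t=1,\dots,d$ shows that $q$ is divisible by $d+1$ distinct linear factors. Hence $q=0$. ∎

### Formal Proof of Theorem 1

Give every edge of $\Gamma$ coefficient $b$, and let $\mathbf F^b$ be its cluster PGFs. Then $\mathbf F^0(\mathbf x)=\mathbf x$ and $\mathbf F^b(\mathbf 1)=\mathbf 1$.

Let $J_b$ map the coefficient vector of a polynomial $R$ supported on $S$ to the derivatives of $R(\mathbf F^b)$ at $\mathbf 1$ of orders $1,\dots,d$. This matrix is continuous in $b$, and $J_0$ is surjective by Lemma 3. For small $b$, put
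$$\rho_b=\lambda+J_b^\top(J_bJ_b^\top)^{-1}(J_0-J_b)\lambda .$$
Then $J_b\rho_b=J_0\lambda$, and $\rho_b\to\lambda$ as $b\to0$. Fix $b>0$ small enough that all entries of $\rho_b$ are positive.

The corresponding polynomial $R$ has support $S$ and satisfies $R(\mathbf F^b)\equiv_dL$. Lemma 2(b) gives $R'\equiv_dR$, so $R'(\mathbf F^b)\equiv_dL$ by the chain rule. Lemma 2(a) and (P1) complete the proof. ∎

## C. Proof of Theorem 2 and Theorem 3

The lower bounds follow from Eq. (3).

**Theorem 2.** Put $d=d_X$. By (P2),
$$\partial_x^{d+1}L(1,1)=0\ne\partial_y^{d+1}L(1,1).$$
Any model with the same cumulants up to order $d+1$ therefore has $d_X\le d<d_Y$. By Lemma 1, it cannot contain $Y\to X$. ∎

**Theorem 3, part 1.** Suppose a reversed model matches the cumulants up to order $d+1$. By (P2), both of its path numbers equal $d$. By Lemma 1, its log-PGF is $R(x,yh(x))$ with $h=1-b+bx$, $b>0$ and $\deg R=d$.

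Write $L=\sum_{l=0}^dp_l(x)y^l$. The substitution $y=w/h(x)$ is analytic near $(1,1)$ and fixes that point. Hence
$$\sum_lp_l(x)h(x)^{-l}w^l\equiv_{d+1}R(x,w),$$
and all derivatives of order $d+1$ of the left side vanish at $(1,1)$.

The derivative $\partial_x\partial_w^d$ gives $b=p_d'(1)/(d\,p_d(1))$. The parameter $\mu_Y$ enters $L$ only through $\mu_Y(y-1)$. Since $d\ge2$, the value of $b$ is thus fixed by the other parameters. The derivative $\partial_x^d\partial_w$ gives
$$\sum_l l\,(p_lh^{-l})^{(d)}(1)=0.$$
This equation is affine in $\mu_Y$ with slope $d!(-b)^d\ne0$, so it has at most one solution.

**Part 2.** Put $g(y)=1-a+ay$, and suppose a reversed model has the same law. By (P2) and Lemma 1 applied to both models,
$$L\in\mathcal R:=\mathbb R[xg(y),y]\cap\mathbb R[x,yh(x)],\qquad h=1-b+bx.$$
Since $\lambda_{0,1}\ge\mu_Y>0$, we have $b<1$. With $\theta=a(1-b)/b$,
$$W:=xg(y)+\theta y=(1-a)x+\frac ab\,yh(x)\in\mathcal R.\tag{4}$$

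We claim that $\mathcal R=\mathbb R[W]$. For nonzero $f\in\mathcal R$, the coefficient of $x^k$ is divisible by $g^k$, so $\deg_yf\ge\deg_xf$. By symmetry, the two degrees have a common value $e$. The coefficient of $x^e$ is then $cg^e$ for a constant $c$. If $e=0$, then $f$ is constant. Otherwise $f-cW^e\in\mathcal R$ has smaller degree in $x$, and induction proves the claim.

Conversely, let $L=\varphi(W)$ for some $\theta>0$, and put $b=a/(a+\theta)$, so that Eq. (4) holds. Then $\deg\varphi=d$ and $L(x,0)=\varphi((1-a)x)$. Regularity gives $\lambda_{k,0}>0$ for $1\le k\le d$: exactly $k$ tosses into $X$ may succeed while all tosses into $Y$ fail, and for $k=1$ a noise event of $X$ also serves. So the coefficients of $\varphi$ in degrees $1,\dots,d$ are positive. Lemma 2(a), applied to $Y\to X$ with coefficient $b$ and
$$R(x,w)=\varphi\bigl((1-a)x+(a/b)w\bigr)-\varphi(0),$$
gives the reversed model.

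If $d=1$, Lemma 1 shows that $L$ is affine in $xg(y)$ and $y$. Both slopes are positive because $\mu_X,\mu_Y>0$, so the condition holds.

**Part 3.** A reversed model matching up to order $2d\ge d+1$ has both path numbers equal to $d$. Both log-PGFs then have total degree at most $2d$ and vanish at $(1,1)$. By (P1) they are equal, contrary to the assumption. ∎

## D. Proof of Theorem 4

### Outline of Proof

Put
$$b=\frac{\alpha}{1+\alpha},\qquad h(x)=1-b+bx=\frac{1+\alpha x}{1+\alpha},\qquad w=yh(x).$$
In the variables $(x,w)$, we split $L$ into a polynomial $R^+$ with nonnegative coefficients and a small rational remainder $R^-$. We show that $R^+$ dominates the Taylor polynomial of $R^-$ of degree $M$, and then apply Lemma 2.

### Decomposition of the Log-PGF

Let $g(z)=1-\alpha+\alpha z$ and $B=g(xg(y))\,g(y)$. Eq. (1) gives
$$F_{H_1}=B,\qquad F_{H_{j+1}}=F_{H_j}(1-\beta+\beta F_{H_j}).$$
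Let $Z_0=1,Z_1,\dots$ be the Galton–Watson process in which an individual has two children with probability $\beta$ and one child otherwise. Then $F_{H_{j+1}}=\mathbb E[B^{Z_j}]$. Up to a constant,
$$L=y+xg(y)+\sum_{N\ge1}\phi_NB^N,\qquad \phi_N=\sum_{j=0}^{n-3}\Pr(Z_j=N).$$

We need two estimates:
$$\phi_N\le\frac1\alpha,\qquad\sum_{\ell\le N<2\ell}\phi_N\ge\frac18\quad\text{for }1<\ell\le\tfrac12(1+\beta)^{n-3}.\tag{5}$$
The process never decreases, and it leaves its current state with probability at least $\beta\ge\alpha$ at each step. This gives the first estimate.

For the second, note that $Z_{j+1}\le2Z_j$. So the process visits $[\ell,2\ell)$ by time $n-3$ whenever $Z_{n-3}\ge\ell$. With $m=1+\beta$, we have
$$\mathbb EZ_j=m^j,\qquad \operatorname{Var}Z_j=(1-\beta)m^{j-1}(m^j-1)\le m^{2j}.$$
The Paley–Zygmund inequality gives $\Pr(Z_j\ge m^j/2)\ge1/8$, as required.

Our choice of $h$ gives $g(xg(y))=(1-\alpha^2)h+\alpha^2xw/h$. Also $g(y)=1-\alpha+\alpha w/h$. Hence $B^N=\sum_{i,j=0}^NT_{N,i,j}$, where
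$$T_{N,i,j}=\binom Ni\binom Nj\alpha^{2i+j}(1-\alpha^2)^{N-i}(1-\alpha)^{N-j}\,x^iw^{i+j}h^{N-2i-j}.$$
Up to a constant, $L=R^++R^-$ with
$$R^+=w+(1-\alpha)x+\sum_N\phi_N\sum_{2i+j\le N}T_{N,i,j},$$
$$R^-=w\Bigl(\frac1h-1\Bigr)+\frac{\alpha xw}h+\sum_N\phi_N\sum_{2i+j>N}T_{N,i,j}.$$
Every term of $R^+$ is a polynomial in $(x,w)$ with nonnegative coefficients.

### Lower Bound for the Positive Part

Let $1\le s=k+l\le M$, and take an integer $N\in[s/(2\alpha),s/\alpha)$. Put $t=N\alpha/s\in[1/2,1)$. The coefficient of $x^kw^l$ in $T_{N,0,l}$ is
$$\binom Nl\binom{N-l}k\alpha^s(1-\alpha)^{2N-l}(1+\alpha)^l\ \ge\ \binom Ns\alpha^s(1-\alpha)^{2N}\ \ge\ (t\,8^{-t})^s\ \ge\ 8^{-s}.$$
Here we used $\binom Ns\ge(N/s)^s$ and $(1-\alpha)^{2/\alpha}\ge1/8$. The last step holds because $t\,8^{-t}$ is log-concave and is at least $1/8$ at $t=1/2$ and $t=1$.

Summing over these $N$ and using Eq. (5) with $\ell=s/(2\alpha)$ gives
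$$[x^kw^l]R^+\ge8^{-s-1}.\tag{6}$$

### Upper Bound for the Remainder

For a series $f=\sum f_{kl}(x-1)^k(w-1)^l$, define $\|f\|=\sum|f_{kl}|\,9^{k+l}$. This norm is submultiplicative, and
$$\|x\|=\|w\|=10,\qquad\|1/h\|=\frac1{1-9b}\le2,\qquad\|1/h-1\|\le18\alpha.$$
For $2i+j>N$, it follows that
$$\|T_{N,i,j}\|\le\binom Ni\binom Nj2^{-N}(20\alpha)^{2i+j}\le\binom Ni\binom Nj2^{-N}(20\alpha)^{N+1}.$$
The sum over these $i,j$ is at most $20\alpha(40\alpha)^N$. By Eq. (5),
$$\|R^-\|\le180\alpha+200\alpha+20\sum_{N\ge1}(40\alpha)^N\le1184\,\alpha<\frac18.\tag{7}$$

### Formal Proof of Theorem 4

Let $P$ be the Taylor polynomial of $R^-$ at $(1,1)$ of total degree $M$, and write $P=\sum c_{kl}x^kw^l$. Expanding each $(x-1)^k(w-1)^l$ gives
$$\sum|c_{kl}|\,8^{k+l}\le\|P\|\le\|R^-\|<\frac18.$$

Let $R$ be $R^++P$ without its constant term. By Eq. (6), all coefficients of $R$ in degrees $1,\dots,M$ are positive, and the others are nonnegative. Its support contains every exponent of degree $1,\dots,M$, so it is $M$-rich.

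On the closed unit polydisc, and up to a constant,
$$L(x,y)-R(x,yh(x))=\sum_{k+l>M}R^-_{kl}\,(x-1)^k\,(yh(x)-1)^l.$$
Thus $L\equiv_MR(x,yh(x))$. Since $|x-1|_1=|yh(x)-1|_1=2$, Eq. (7) bounds the $|\cdot|_1$-norm of the series by $\frac18(2/9)^{M+1}<\frac12\,4^{-M}$.

Apply Lemma 2 to the graph $Y\to X$ with coefficient $b$, taking $K=M$ and $\varepsilon=\frac12\,4^{-M}$. Substituting PGFs into $R'-R$ does not increase its $|\cdot|_1$-norm. The two claims now follow from (P1) and (P3). ∎

## E. Proof of Theorem 5

**Lower bound.** Apply Theorem 4 with $\alpha=10^{-4}$ and $\beta=1$. The two laws lie in $\mathcal A_n(a)$ and $\mathcal B(a)$. Their $m$-fold products have total variation distance at most $m4^{-M}$, and a successful test requires distance at least $1/3$. So $m_n(a)\ge4^M/3$, with $M=\lfloor10^{-4}\,2^{n-3}\rfloor$, for all large $n$.

**Upper bound.** Take a law in $\mathcal A_n(a)$ with log-PGF $L$ and rates $\lambda$, and a law in $\mathcal B(a)$ with log-PGF $L'$ and rates $\lambda'$. Let $l\le2^{n-2}$ be the value of $d_Y$ in the first model. Define
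$$\Delta(\lambda)=a^l\sum_{k<l}\lambda_{k,l}-\sum_{l\le k<2l}\lambda_{k,l}.$$

In the first model, $\lambda_{k,l}=0$ for $k\ge l$, because $d_X<l$. Consider a cluster from a vertex with $l$ paths to $Y$. It makes at most $2^{n-1}$ tosses, so all succeed with probability at least $a^{2^{n-1}}$. Hence $\Delta(\lambda)\ge a^{2^n}$.

In the second model, Lemma 1 gives $[y^l]L'=(1-b+bx)^l\sum_ks_kx^k$ with $s_k\ge0$ and $b\ge a$. Therefore
$$\sum_{l\le k<2l}\lambda'_{k,l}\ge b^l\sum_{k<l}s_k\ge a^l\sum_{k<l}\lambda'_{k,l},$$
so $\Delta(\lambda')\le0$.

Put $D=2^n$ and work in the algebra $\mathbb R[x,y]/(x^D,y^D)$ with the norm $|\cdot|_1$. We have shown that $|L-L'|_1\ge a^{2^n}$ there. The coefficients of $G=e^L$ and $G'=e^{L'}$ are the probabilities on the box $\{0,\dots,D-1\}^2$. Also $|G^{-1}|_1\le e^{|L|_1}\le e^{6n}$.

If $|G-G'|_1\le e^{-6n}/2$, then the series
$$L'-L=\log\bigl(1+G^{-1}(G'-G)\bigr)$$
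gives $|L-L'|_1\le2e^{6n}|G-G'|_1$. So in all cases
$$|G-G'|_1\ge\delta:=\tfrac12\,e^{-6n}a^{2^n}.$$

By Cauchy–Schwarz, the empirical probabilities on the box have expected $\ell_1$ error at most $D/\sqrt m$. For $m\ge(6D/\delta)^2$, Markov's inequality makes this error smaller than $\delta/2$ with probability at least $2/3$. Declare $X\to Y$ exactly when the empirical probabilities are at distance less than $\delta/2$ from some member of $\mathcal A_n(a)$. This test succeeds with $\exp(O(2^n))$ samples. ∎

## F. Proof of Theorem 6

All edges below have coefficient $1/2$. Put $\tau(z)=(1+z)/2$, and let $t$ be the PGF variable of $T$.

**Construction.** Start with hidden vertices $A_0,A_0'$, each pointing to $T$, and childless hidden vertices $B_0,B_0'$. For $j=0,\dots,r-1$, add eight hidden vertices:

- four new vertices $C_1,\dots,C_4$ with child sets $\{A_j,A_j'\}$, $\{B_j,B_j'\}$, $\{A_j,B_j\}$ and $\{A_j',B_j'\}$;
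- $A_{j+1}$ and $A_{j+1}'$, each with children $C_1,C_2$;
- $B_{j+1}$ and $B_{j+1}'$, each with children $C_3,C_4$.

Finally, add the edge $X\to Y$, a hidden vertex $H$ with children $X,A_r$, and a hidden vertex $H'$ with children $Y,B_r$. Give $X$ and $H$ noise mean 2, and all other vertices noise mean 1. The second model is obtained by exchanging the labels $X$ and $Y$. Each model has $8r+9$ vertices and satisfies part 1.

**Proof of part 3.** Let $f_j(t)$ and $g_j(t)$ be the cluster PGFs of $A_j$ and $B_j$. Then $f_0=\tau(t)$ and $g_0=1$. With $p=\tau(f_j)$ and $q=\tau(g_j)$,
$$f_{j+1}=\tau(p^2)\,\tau(q^2),\qquad g_{j+1}=\tau(pq)^2.\tag{8}$$
Lagrange's identity $(1+p^2)(1+q^2)-(1+pq)^2=(p-q)^2$ gives $f_{j+1}-g_{j+1}=(f_j-g_j)^2/16$. Thus
$$f_r-g_r=16\Bigl(\frac{t-1}{32}\Bigr)^{2^r}.\tag{9}$$

Put $W=x+y+xy$. Up to a polynomial in $t$ shared by both models,
$$\begin{aligned}L&=2x\tau(y)+y+2\tau(x\tau(y))\,\tau(f_r)+\tau(y)\,\tau(g_r)\\&=W+\frac{3+W}2\,\tau(f_r)-\frac{1+y}4\,(f_r-g_r).\end{aligned}$$
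Since $W$ is symmetric in $x$ and $y$,
$$L-L'=\tfrac14(x-y)(f_r-g_r).$$
By Eq. (9), $L\equiv_{2^r}L'$ and $|L-L'|_1=8\cdot16^{-2^r}$. Now apply (P1) and (P3).

**Proof of part 2.** By symmetry, it suffices to treat the first model. The coefficient of $y$ in its log-PGF is
$$[y]L=\tfrac14\bigl(x(5+f_r)+5+g_r\bigr).$$

Suppose a model in which $Y\to X$ has coefficient $b$ has the same law. In that model, $F_X=xE(t)$ for a nonzero polynomial $E$. Also $F_Y$ is $y(1-b+bxE(t))$ times a polynomial in $x,t$. Every $F_u$ is a polynomial in $x$, $t$ and $F_Y$. Hence $1-b+bxE(t)$ divides $[y]L$.

Both have degree one in $x$, so the quotient depends only on $t$. Comparing the coefficients of $x^0$ and $x^1$ shows that $5+g_r$ divides $5+f_r$. By Eq. (8), these polynomials have the same degree, and both equal 6 at $t=1$. So $f_r=g_r$, contradicting Eq. (9). ∎
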